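# Misclassification limits under arbitrary degree correction

Claude

*Autonomous unpublished manuscript*

## 1 Model&Algorithm

Take $p\ge2$ nodes with labels $z\in[r]^p$, $r\ge2$, and degree parameters $\theta_j>0$ with $\sum_j\theta_j^2=p$. All $p^3$ entries of $\mathcal Y$, including those with repeated indices, are independent Bernoulli variables with

$$\mathbb E[\mathcal Y_{ijk}]=\theta_i\theta_j\theta_k\,\mathcal S_{z_iz_jz_k}.$$

The core $\mathcal S$ is symmetric, has entries in $(0,\alpha]$, and satisfies $|\mathcal S_{uvw}-\mathcal S_{u'vw}|\ge\Delta>0$ for all $u\ne u'$ and all $v,w$. Write $\bar\theta=\max_j\theta_j$ and $\gamma=\Delta^2/\alpha$. We assume throughout that $\Delta\le\alpha/2$ and $\alpha\bar\theta^3\le1/2$.

This is the hDCBM of Hu (2021). That note also requires $z$ to be *balanced*: each cluster has size in $[p/(\beta r),\beta p/r]$, and its average of $\theta_j^2$ lies in $[1-\delta,1+\delta]$. For a spectral initialization and fixed $r,\beta$, it conjectures that with high probability

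$$\ell(\hat z,z):=\min_{\pi}\sum_{j:\hat z_j\ne\pi(z_j)}\theta_j^2\ \lesssim\ \frac{\alpha^2}{\Delta^2}\cdot\frac{\bar\theta^3}{\gamma\sqrt p},\tag{1}$$

where $\pi$ ranges over permutations of $[r]$.

We ask how small this loss can be. For a two-community core, we prove a lower bound for every $\theta$, every node and every polynomial degree, including unrestricted estimators. Estimators that know $\theta$ and $\mathcal S$ attain the same error exponents, up to a constant factor in $\gamma$.

**Notations**

1. The *parity core* has labels $\pm1$ and $\mathcal S_{uvw}=\alpha-\frac\Delta2(1-uvw)$.
2. Let $\omega=\max\mathcal S-\min\mathcal S\in[\Delta,\alpha]$. The parity core has $\omega=\Delta$.
3. Let $\theta(A)=\sum_{j\in A}\theta_j$. For a triple $e=(i,j,k)$, let $\theta_e=\theta_i\theta_j\theta_k$ and $z_e=z_iz_jz_k$. The letters $c,C$ denote positive absolute constants.
4. Fix $g>0$. Node $j$ is *heavy at scale $x$* if $g\theta_jx^2>1$, and *light* otherwise. Let
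$$\psi_j(x)=\theta_j\min(1,g\theta_jx^2),\qquad F(x)=\sum_j\psi_j(x).$$
5. For an integer $D\ge1$, let $q_D(g)$ be the limit of the iteration $x\mapsto F(x)$ started at $(D/g)^{1/3}$. Let $q_\infty(g)$ be the largest fixed point of $F$.

Informally, $F(x)$ is the $\theta$-mass that can be labelled once a mass $x$ has been labelled. Since $F$ is continuous, bounded and nondecreasing, $q=q_D(g)$ exists and satisfies

$$F(q)=q,\qquad F(x)<x\ \text{ for } q<x\le(D/g)^{1/3},\qquad F(x)>x\ \text{ for }(D/g)^{1/3}\le x<q.\tag{2}$$

**Theorem 1.1** (Lower bound). *Take the parity core and $z$ uniform on $\{\pm1\}^p$. Let $C_0=5\cdot10^5$, $g\ge C_0\gamma$, $1\le D\le\infty$ and $q=q_D(g)$. Fix nodes $i\ne j$. Let $R$ consist of $i$ and all nodes other than $j$ that are heavy at scale $q$. If $f$ is a polynomial of degree at most $D$ in $\mathcal Y$, with coefficients depending arbitrarily on $\theta$, $\mathcal S$ and $z_R$, then*

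$$\mathbb E(f-z_j)^2\ge\exp\{-C_0\gamma(\theta_jq^2+1/g)\}.$$

*Consequently, with $g=C_0\gamma$, every estimator satisfies*

$$\mathbb E\,\ell(\hat z,z)\ge\frac{1-\bar\theta^2/p}{8e}\sum_j\theta_j^2\exp\{-g\theta_jq_\infty(g)^2\}.$$

**Theorem 1.2** (Upper bounds). *Let $g=c_r\gamma\Delta/\omega$, where $c_r>0$ is small and depends only on $r$. The following estimators use $\theta$ and $\mathcal S$, and the bounds hold for every $z$.*

*(a) For the parity core with $gp^{3/2}>1$, put $q=q_1(g)$. Algorithm 1 runs in time $O(p^3)$, and*

$$\mathbb P(\hat z_j\ne z_j,\ \mathcal G)\le\exp(-g\theta_jq^2)\quad\text{for all }j,\tag{3}$$

*for an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le C\exp(-c\sqrt p/\bar\theta)$.*

*(b) For the parity core and any finite $D$, put $q=q_D(g)$ and $d=\min(D,gq^3)$. Then (3) is attained in time $\exp\{CD(\alpha\log p/\Delta)^C\}$, with $\mathbb P(\mathcal G^c)\le C/\log p+C\exp(-cd^{1/3})$.*

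*(c) For every $r$ and every core, an exhaustive estimator satisfies*

$$\mathbb E\,\ell(\hat z,z)\le5\sum_j\theta_j^2\exp\{-g\theta_jq_\infty(g)^2\}.$$

**Corollary 1** (Worst-case rate). Let $H\ge2$ and $\alpha H^3\le1/2$, and put

$$\mathcal R(g)=\min\Big\{p,\ \frac{H}{gp},\ \frac{H^4}{g^2p^3}\Big\}.$$

1. Let $\beta>1$, $0<\delta<1$, $p\ge p_0(\beta)$ and $H\le c\delta\sqrt p$. There is a $\theta$ with $\bar\theta\le H$ such that, under the parity core, every estimator has $\mathbb E\ell\ge c\mathcal R(\gamma)$ for some balanced $z$.
2. Whenever $\bar\theta\le H$, the estimator of Theorem 1.2(c) has $\mathbb E\ell\le5\mathcal R(g)$. In the setting of Theorem 1.2(a), Algorithm 1 has $\mathbb E[\ell\mathbf 1_{\mathcal G}]\le\mathcal R(g)$.

In this range, $\mathcal R(\gamma)$ is therefore the minimax rate for two communities with known $(\theta,\mathcal S)$ and $\omega=O(\Delta)$.

**Corollary 2** (A gap above the spectral threshold). Take the parity core with $\Delta=\alpha/2$ and $\gamma=p^{-1.4}$, so that $\gamma p^{3/2}\to\infty$. Let $\lceil p^{0.2}\rceil$ hubs have equal weights, and give all other nodes weight $p^{-0.15}$. For uniform $z$:

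1. In time $O(p^3)$, all hubs are labelled correctly with probability $1-o(1)$. On this event $\ell\le p^{0.7}$.
2. For each other node $j$, every polynomial $f$ of degree $o(p^{0.7})$ has $\mathbb E(f-z_j)^2\ge1-o(1)$, even if it is given all hub labels.
3. In time $\exp(p^{0.7}\log^Cp)$, all nodes are labelled correctly with probability $1-o(1)$.

**Remark 1.** We comment on scope and earlier work.

1. The two theorems evaluate the same exponent $g\theta_jq_D(g)^2$ at two values of $g$. These differ by a constant factor when $r$ is fixed and $\omega=O(\Delta)$. Jumps of the exponent are thus located only up to a constant factor in $\gamma$. For finite $D$, the lower bound concerns polynomials, the usual proxy for time $\exp(\tilde O(D))$. It is not a lower bound for all algorithms. We claim no efficient upper bound for general cores, and no upper bound for unknown $\theta$.

2. Some assumption beyond those of Hu (2021) is needed. Section 4 shows that (1) fails for every estimator that sees only $\mathcal Y$. With $\theta$ and $\mathcal S$ known, Corollary 1 improves (1), in expectation, by a factor of order at least $\bar\theta^2\sqrt p$.

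3. Hu (2021) contrasts the rate $p^{-1/2}/\gamma$ with a rate $p^{-1}/\gamma$ attributed to Ke et al. (2019). For the weighted loss, these are the two ends of the term $H/(\gamma p)$. Take $\delta$ fixed, $\Delta=\alpha/2$, $\gamma=p^{-3/2}$ and $H=c\delta\sqrt p$. Corollary 1 then shows that no estimator achieves $o(p^{-1/2}/\gamma)$ uniformly in $\theta$.

4. The minimax exponents of Gao et al. (2018) and Chien et al. (2019) come from testing one node given the other labels. In our notation this corresponds to $q=\sum_j\theta_j$, whereas $q_\infty$ can be much smaller. Under the regularity conditions of Han et al. (2020) and Hu and Wang (2023), refinement of a sufficiently accurate initialization gives exact recovery. Corollary 2 shows that a small $\theta^2$-weighted loss need not give a useful start.

5. If $\theta\equiv1$ and $gp^2>1$, then $q_D$ jumps from $0$ to $p$ at $Dg^2p^3=1$. This is the known trade-off for homogeneous noisy XOR; see Mao (2026) and Schmidhuber and Hastings (2026). Fu and Sohn (2026) obtain low-degree estimation thresholds for planted hypergraphs and tensor PCA. Montanari and Wein (2022) relate constant-degree estimation to a fixed point in a spiked matrix model. Tsirkas et al. (2026) relate polylogarithmic-degree estimation to the Franz–Parisi potential in a class of Gaussian models, up to polylogarithmic factors. To our knowledge, Theorem 1.1 is the first such bound that is nodewise, allows arbitrary heterogeneity, and covers all degrees with only a constant loss in the signal.

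6. Several ideas are borrowed. The map $F$ is a simplified state evolution, as in Lesieur et al. (2017). The low-degree estimation framework is due to Schramm and Wein (2022), and the use of dual certificates follows Sohn and Wein (2025). The diagonal seed is the partial-trace initialization of Anandkumar et al. (2017). The sum-of-squares seed adapts Basu et al. (2025).

## 2 Proof of Theorem 1.1

For the parity core, define $W_e=1+\frac2\Delta(\mathcal Y_e/\theta_e-\alpha)$. The mean of $\mathcal Y_e$ lies in $[\alpha\theta_e/2,\alpha\theta_e]$ and is at most $1/2$. Hence

$$\mathbb E[W_e\mid z]=z_e,\qquad \frac1{\gamma\theta_e}\le\operatorname{Var}(W_e\mid z)\le\frac4{\gamma\theta_e}.\tag{4}$$

The entries are binary, so $f$ is a combination of the monomials $W^A=\prod_{e\in A}W_e$, where $A$ is a set of at most $D$ triples.

### 2.1 Dual certificate

Call the nodes outside $R\cup\{j\}$ *hidden*. Occurrences of a node in a set of triples are counted with multiplicity. A set of triples is a *witness* if $j$ occurs in it an odd number of times and every hidden node occurs an even number of times.

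Let $\chi(A)=1$ if $A$ contains no witness, and $\chi(A)=0$ otherwise. Define

$$\nu_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\chi(A),\qquad Z_e=\frac{W_e-z_e}{\operatorname{Var}(W_e\mid z)},\qquad \Phi=z_j\sum_{|B|\le D}\nu_B\prod_{e\in B}z_eZ_e.$$

Given $z$, the $Z_e$ are independent and centered, and $\mathbb E[Z_eW_e\mid z]=1$. For $|A|\le D$, Möbius inversion gives

$$\mathbb E[\Phi W^A\mid z]=z_j\Big(\prod_{e\in A}z_e\Big)\sum_{B\subseteq A}\nu_B=z_j\Big(\prod_{e\in A}z_e\Big)\chi(A).$$

If $A$ is a witness, then $\chi(A)=0$. Otherwise the sign averages to zero over the labels outside $R$. Thus $\mathbb E[\Phi f]=0$, while $\mathbb E[\Phi z_j]=\nu_\emptyset=1$. By Cauchy–Schwarz, conditional orthogonality and (4),

$$\frac1{\mathbb E(f-z_j)^2}\le\mathbb E\Phi^2\le\sum_{|B|\le D}\nu_B^2\prod_{e\in B}\gamma\theta_e.\tag{5}$$

### 2.2 Support of the certificate

Suppose that some $e\in B$ belongs to no minimal witness contained in $B$. Then $\chi(A)=\chi(A\cup\{e\})$ for all $A\subseteq B\setminus\{e\}$, so $\nu_B=0$. Hence only unions of minimal witnesses contribute to (5).

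Call two triples adjacent if they share a hidden node. Some connected component of any witness is itself a witness, so minimal witnesses are connected.

Let $\mathcal B_d$ be the family of connected sets of $d$ triples in which $j$ occurs and no hidden node occurs exactly once. Every component of a contributing $B$ belongs to some $\mathcal B_d$ with $d\le D$. Using $|\nu_B|\le2^{|B|}$ and factoring over components, we obtain

$$\mathbb E\Phi^2\le\exp\Big(\sum_{1\le d\le D}\Sigma_d\Big),\qquad \Sigma_d=(4\gamma)^d\sum_{B\in\mathcal B_d}\prod_{e\in B}\theta_e.\tag{6}$$

### 2.3 Count the connected sets

We use a different scale for each $d$. Put

$$x=\max\{q,(d/g)^{1/3}\},\qquad t=\frac1{gx^2}\le\frac xd.$$

By (2), $F(x)\le x$, that is,

$$\sum_{\theta_k>t}\theta_k+\frac1t\sum_{\theta_k\le t}\theta_k^2\le x.$$

In particular, every weight is at most $x$. The set $K=\{i,j\}\cup\{k:\theta_k>t\}$ contains $R\cup\{j\}$, and

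$$\theta(K)\le3x,\qquad \sum_{k\notin K}\theta_k^s\le xt^{s-1}\quad(s\ge2).\tag{7}$$

List the triples of $B\in\mathcal B_d$ in each of the $d!$ orders. A list has $3d$ slots. For each node outside $K$, link the successive slots that it occupies. The links form disjoint paths. No node outside $K$ occurs exactly once, so the unlinked slots are exactly those filled from $K$.

By (7), the sum of $\prod_e\theta_e$ over all lists with a prescribed set of $n$ links is at most

$$(3x)^{3d}(t/x)^n.$$

If a prescribed unlinked slot must hold $j$, one factor $3x$ is replaced by $\theta_j$. The sum of $(t/x)^n$ over all sets of links is at most

$$(1+1/d)^{\binom{3d}2}\le e^{9d/2}.$$

Put $\rho=C_0\gamma/(2g)\le1/2$, and note that $972e^{11/2}\le C_0/2$.

*Case $d>gq^3$.* Here $x^3=d/g$. Since $d^d\le e^dd!$,

$$\Sigma_d\le\frac{(4\gamma)^d}{d!}\Big(\frac{27d}g\Big)^de^{9d/2}\le\rho^d.$$

*Case $d\le gq^3$.* Here $x=q$ and $K=R\cup\{j\}$, so the links connect all $d$ triples. Choose a slot holding $j$, in at most $3d$ ways. Choose $d-1$ links forming a spanning tree on the triples, in $d^{d-2}9^{d-1}$ ways. The remaining links contribute at most $e^{9d/2}$. Since $x^{3d-1}(t/x)^{d-1}=q^2g^{1-d}$,

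$$\Sigma_d\le\frac{(4\gamma)^d}{d!}\,3d^{d-1}9^{d-1}e^{9d/2}\,27^d\,\theta_jq^2g^{1-d}\le g\theta_jq^2\rho^d.$$

### 2.4 Assemble

The two cases give

$$\sum_d\Sigma_d\le2\rho\,(g\theta_jq^2+1)=C_0\gamma(\theta_jq^2+1/g).$$

With (5) and (6), this proves the first claim.

For $D=\infty$, every function of $\mathcal Y$ is allowed. Taking $f=z_i\hat z_i\hat z_j$ and $g=C_0\gamma$ gives

$$\mathbb P(\hat z_i\hat z_j\ne z_iz_j)\ge\frac1{4e}\exp\{-g\theta_jq_\infty(g)^2\}.\tag{8}$$

Moreover,

$$\sum_{i\ne j}\theta_i^2\theta_j^2\,\mathbf 1\{\hat z_i\hat z_j\ne z_iz_j\}=2\ell(p-\ell)\le2p\ell.\tag{9}$$

Taking expectations in (9) proves the second claim. □

## 3 Proof of Theorem 1.2

Fix $z$. We find a seed at one scale and then double the scale repeatedly. Since $\gamma\bar\theta^3\le1/8$ and $c_r$ is small,

$$\bar\theta\le x/1000\quad\text{whenever }x\ge g^{-1/3}.\tag{10}$$

Sort the nodes by weight and deal them cyclically into pools $P_0,P_1,P_2$. A nonnegative monotone sequence on consecutive ranks gives each pool at least a third of its sum, minus its largest term. In particular,

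$$\sum_{j\in P_0}\psi_j(x)\ge x/4\quad\text{if }F(x)\ge x\ge g^{-1/3}.\tag{11}$$

### 3.1 One round

Sections 3.1 and 3.2 concern the parity core. For $v\in[-1,1]^p$, put

$$M(v)=\sum_k\theta_kz_kv_k,\qquad N(v)=\sum_k\theta_kv_k^2,\qquad h_j(v)=\sum_{k,l}\theta_j\theta_k\theta_lW_{jkl}v_kv_l.$$

Call $v$ *$x$-good* if $|M(v)|\ge x/240$ and $N(v)\le12|M(v)|$. For a fixed $x$-good $v$, the variables $h_j=h_j(v)$ are independent. By (4), with $\lambda=M(v)^2$, they satisfy

$$\mathbb Eh_j=z_j\theta_j\lambda,\qquad \operatorname{Var}h_j\le576\,\theta_j\lambda/\gamma,\qquad \lambda\ge(x/240)^2.\tag{12}$$

The centered summands of $h_j(v)$ are bounded by $2/\Delta\le1/\gamma$. Bernstein's inequality gives

$$\mathbb P(z_jh_j(v)\le0)\le\exp(-\gamma\theta_j\lambda/1200)\le\exp(-g\theta_jx^2).\tag{13}$$

Let $\phi$ be the projection of $\mathbb R$ onto $[-1,1]$.

**Lemma 1.** *Let $h_j$, $j\in A$, be independent and satisfy (12), and suppose $\sum_{j\in A}\psi_j(x)\ge x/30$. Set $v'_j=\phi(10^{-4}\gamma h_j)$ on $A$ and $v'_j=0$ elsewhere. Then $v'$ is $2x$-good with probability at least $1-2e^{-cx/\bar\theta}$.*

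*Proof.* The variable $U=10^{-4}\gamma z_jh_j$ has mean $\mu_j\ge g\theta_jx^2$ and variance at most $\mu_j/16$. If $\mu_j\le1$, use $\phi(u)\ge u-u^2/4$. If $\mu_j>1$, use $1-\phi(u)\le2|1-u/\mu_j|$. In both cases,

$$\mathbb E\phi(U)\ge\tfrac12\min(1,\mu_j).$$

Also $\mathbb E\phi(U)^2\le\min(1,\mathbb EU^2)\le2\min(1,\mu_j)$.

Put $\Psi=\sum_{j\in A}\theta_j\min(1,\mu_j)\ge x/30$. Then $\mathbb EM(v')\ge\Psi/2$ and $\mathbb EN(v')\le2\Psi$. Each of $M(v')$ and $N(v')$ is a sum of independent terms bounded by $\bar\theta$, with variance at most $2\bar\theta\Psi$. By Bernstein's inequality, $M(v')\ge\Psi/4$ and $N(v')\le3\Psi$ with the stated probability. □

### 3.2 Schedule without sample splitting

Splitting the data evenly among the rounds would cost a logarithm. We instead give the rounds disjoint sets of nodes.

Suppose that $g^{-1/3}\le x_0\le q$ and $F(x)\ge x$ on $[x_0,q]$. Put $x_s=2^sx_0$, and let $T\ge1$ be the first index with $x_T>q$.

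**Lemma 2.** *There are disjoint sets $A_1,\dots,A_T\subseteq P_1\cup P_2$, computable from $\theta$ and $g$, with*

$$x_s/30\le\sum_{j\in A_{s+1}}\psi_j(x_s)\le x_s/28\qquad(0\le s<T).$$

*Proof.* Call round $s$ heavy if the nodes heavy at scale $x_s$ contribute at least $x_s/2$ to $F(x_s)$. The heavy nodes of $P_1$ then contribute at least $x_s/6-\bar\theta\ge x_s/7$. In every other round, the light nodes of $P_2$ contribute at least $x_s/7$.

Treat the heavy rounds in increasing order, using heavy nodes of $P_1$. At round $s$, the nodes already taken contribute at most $\sum_{s'<s}x_{s'}/28\le x_s/28$.

Treat the other rounds in decreasing order, using light nodes of $P_2$. For light nodes $\psi_j$ is quadratic in $x$. So the nodes already taken contribute at most $\sum_{s'>s}(x_{s'}/28)(x_s/x_{s'})^2\le x_s/28$.

In both cases enough remains to add nodes until their contribution reaches $x_s/30$. By (10), it then does not exceed $x_s/28$. □

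Now suppose that a seed $v^{(0)}$ is supported on $A_0=P_0$, is computed from the entries in $P_0^3$, and is $x_0$-good. Obtain $v^{(s+1)}$ from Lemma 1 with $A=A_{s+1}$ and $h_j=h_j(v^{(s)})$. Output $\hat z_j=\operatorname{sign}h_j(v^{(T)})$.

The blocks used are $P_0^3$, then $A_{s+1}\times A_s\times A_s$ for $s<T$, and finally $[p]\times A_T\times A_T$. They are disjoint, so each step sees fresh entries. Let $\mathcal G$ be the event that $v^{(T)}$ is $x_T$-good. Lemma 1 gives

$$\mathbb P(\mathcal G^c)\le\mathbb P(v^{(0)}\text{ is not }x_0\text{-good})+Ce^{-cx_0/\bar\theta},\tag{14}$$

and (13) gives (3). These steps take time $O(p^3)$.

### 3.3 Seeds

**Lemma 3.** *Let $F(x)\ge x\ge g^{-1/3}$, $t=1/(gx^2)$ and $1\le\Lambda\le\infty$. At least one of the following holds.*

*(i) For some finite $y\in[x,\sqrt\Lambda x]$, the nodes of $P_0$ heavy at scale $y$ have mass at least $y/32$.*

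*(ii) The nodes of $P_0$ with $\theta_j\le t/\Lambda$ satisfy $\sum\theta_j^2\ge xt/8$.*

*Proof.* Let $G(\tau)=\theta(\{j\in P_0:\theta_j>\tau\})$. If (i) fails, then $G(\tau)\le\frac x{32}\sqrt{t/\tau}$ for positive $\tau\in[t/\Lambda,t]$. The nodes with $\theta_j>t/\Lambda$ therefore contribute

$$\frac1t\int_0^tG(\max\{\tau,t/\Lambda\})\,d\tau\le\frac x{16}$$

to the sum in (11). Each remaining node contributes $\theta_j^2/t$, which gives (ii). □

**Case (i): likelihood search.** This step works for every core. The entrywise gap implies the following fact.

> (M) For fixed $w,w'$, the pairs $(u,u')$ with $|\mathcal S_{uww}-\mathcal S_{u'w'w'}|<\Delta/2$ form a partial matching. They are therefore contained in the graph of a permutation.

Using (10), choose disjoint sets $A,A'\subseteq P_0$ of nodes heavy at scale $y$, each with mass in $[y/100,y/64]$. Together they contain at most $gy^3$ nodes. Let $\tilde z$ maximize the likelihood of the block $A\times A'\times A'$, and put $\eta=\Delta/(32r\omega)$.

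**Lemma 4.** *With probability at least $1-e^{-gy^3}$, some permutation $\pi$ satisfies $\theta(\{j\in A:\tilde z_j\ne\pi(z_j)\})\le\eta\,\theta(A)$.*

*Proof.* Let $z'$ be a candidate that violates the conclusion. Some cell $\{k\in A':z_k=w,\ z'_k=w'\}$ has mass at least $\theta(A')/r^2$. By (M), the nodes $j\in A$ with $|\mathcal S_{z_jww}-\mathcal S_{z'_jw'w'}|\ge\Delta/2$ have mass at least $\eta\theta(A)$. Hence the two mean tensors satisfy, on this block,

$$\sum_e\Big(\sqrt{\mathcal X_e}-\sqrt{\mathcal X'_e}\Big)^2\ge\frac{\Delta^2}{16\alpha}\cdot\frac{\eta}{r^4}\Big(\frac y{100}\Big)^3\ge2(1+\log r)\,gy^3.$$

The last step holds by the choice of $c_r$. By the Hellinger bound, the likelihood of $z'$ is at least that of $z$ with probability at most $\exp\{-(1+\log r)gy^3\}$. There are at most $r^{gy^3}$ candidates. □

For the parity core, $v=\tilde z\mathbf 1_A$ then has $|M(v)|\ge\theta(A)/2$ and $N(v)=\theta(A)$. So it is $x$-good.

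**Case (ii): sum of squares.** A degree-$2L$ pseudo-expectation $\tilde{\mathbb E}$ on $\{\pm1\}^n$ is a normalized linear functional on polynomials in $\xi$ of degree at most $2L$ that respects $\xi_k^2=1$ and is nonnegative on squares. One can optimize over these functionals in time $n^{O(L)}$. We use the order-three case of Theorem 5.1 of Guruswami et al. (2022):

> There are absolute constants $C_1,c_1>0$ with the following property. Let $C_1\le L\le n/C_1$ and $0<\epsilon\le1/2$. Fix a multiset of $m$ triples of distinct indices, with
> $$m_0:=n^{3/2}L^{-1/2}(\log n/\epsilon)^{C_1}\le m\le n^3.$$
> Give these triples independent centered coefficients $b_e\in[-1,1]$. With probability at least $1-C_1n^{-c_1}$, every degree-$2L$ pseudo-expectation satisfies $\tilde{\mathbb E}\sum_eb_e\xi_e\le\epsilon m$.

**Lemma 5.** *Take the parity core and $p$ large. Let $\epsilon=\Delta/(\alpha\log p)$ and $\Lambda=\epsilon^{-C_2}$, with $C_2$ a large absolute constant, and put $d=gx^3$. In case (ii), an $x$-good seed can be found in time $p^{O(d\Lambda)}$ with probability at least $1-C/\log p$.*

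*Proof.* Let $V$ be the sum in (ii), and discard the nodes with $\theta_j^2\le V/(2p)$. The rest carry at least $V/2$ and fall into $O(\log p)$ dyadic classes. So some class $A$ has $n$ nodes with weights in $[\tau,2\tau]$, where $\tau\le t/\Lambda$ and $n\tau^2\ge c\epsilon xt$. Since $x/t=d$ and $\alpha\ge g$,

$$n\ge c\epsilon\Lambda^2d,\qquad n\tau\ge c\epsilon\Lambda x\ge x,\qquad \alpha\tau^3n^{3/2}\ge(c\epsilon)^{3/2}d^{-1/2}.$$

Put $L=\lceil d\Lambda\rceil$. Let $\mathcal E$ be the set of ordered triples of distinct nodes of $A$, and let $m=\sum_{\mathcal E}\mathcal Y_e$. Then $\alpha\tau^3n^3/4\le\mathbb Em\le8\alpha\tau^3n^3$. For large $C_2$, the inequalities above imply

$$C_1\le L\le n/C_1,\qquad \mathbb Em\ge2m_0\ge2n,\qquad C_1n^{-c_1}+2/n\le\epsilon.$$

By Chebyshev's inequality, $\mathbb P(m<m_0)\le2/n$.

Let $\Xi=\sup_{\tilde{\mathbb E}}\tilde{\mathbb E}\sum_{\mathcal E}(W_e-z_e)\xi_e$. The polynomial is odd, so $\Xi$ also bounds its absolute pseudo-expectation. Symmetrize with independent uniform signs $s_e$. Conditionally on $\mathcal Y$, apply the cited theorem to the triples with $\mathcal Y_e=1$ and the coefficients $s_e\tau^3/\theta_e$. When the theorem does not apply or its conclusion fails, use the trivial bound $m$. This gives

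$$\mathbb E\Xi\le\frac4{\Delta\tau^3}\big(\epsilon+C_1n^{-c_1}+2/n\big)\mathbb Em\le\frac{64n^3}{\log p}.$$

So $\Xi\le n^3/16$ with probability at least $1-C/\log p$. We work on this event.

Let $\tilde{\mathbb E}$ maximize $\tilde{\mathbb E}\sum_{\mathcal E}W_e\xi_e$ to within $1$, and put $\zeta=n^{-1}\sum_{k\in A}z_k\xi_k$. Compare $\tilde{\mathbb E}$ with evaluation at $z$. At most $3n^2$ triples have a repeated index, so

$$n^3\,\tilde{\mathbb E}(1-\zeta^3)\le2\Xi+1+6n^2\le\tfrac3{16}n^3.$$

Modulo $\xi_k^2=1$,

$$4(1-\zeta^3)-3(1-\zeta)=\frac1{2n}\sum_{k\in A}(1-z_k\xi_k)^2(1+2\zeta)^2.$$

Hence $\tilde{\mathbb E}(1-\zeta)\le1/4$. Set $v_k=\tilde{\mathbb E}\xi_k$ on $A$ and $v_k=0$ elsewhere. Then $M(v)\ge\theta(A)-\tau n/2\ge\theta(A)/2\ge x/2$ and $N(v)\le\theta(A)$. □

### 3.4 Assemble

*Part (a).* For all $x$,

$$F(x)\ge p\min(1/\bar\theta,\ gx^2).\tag{15}$$

Since $gp^{3/2}>1$, this exceeds $x$ on $[g^{-1/3},p/\bar\theta)$. Thus $q_1(g)\ge p/\bar\theta\ge\sqrt p$, and we may take $x_0=\sqrt p$.

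For $j\in P_0$, let $h_j=\sum_{k\in P_0}\theta_j\theta_k^2W_{jkk}$. These variables satisfy (12) with $x=x_0$ and $\lambda=\sum_{P_0}\theta_k^2\ge p/3-\bar\theta^2\ge p/4$. By (11), Lemma 1 supplies the seed. Now apply Section 3.2.

*Part (b).* The claim is vacuous if $d<1$ or $p$ is bounded. Otherwise take $x_0=(d/g)^{1/3}$. By (2), $F(x)\ge x$ on $[x_0,q]$. Apply Lemma 3 at $x_0$, with $\Lambda$ as in Lemma 5.

In case (i), Lemma 4 supplies the seed in time $2^{d\Lambda^{3/2}}p^{O(1)}$, with failure probability at most $e^{-d}$. In case (ii), Lemma 5 supplies it. Finally, use (14) and $x_0/\bar\theta\ge d^{1/3}$.

*Part (c).* Put $q=q_\infty(g)$. If $gq^3<1$, then $g\theta_jq^2\le1$ for all $j$, and the bound follows from $\ell\le p$.

Otherwise apply Lemma 3 with $x=q$ and $\Lambda=\infty$, so that case (i) holds. Let $B$ be the heaviest class of $\tilde z$ in $A$. Then $\theta(B)\ge\theta(A)/r\ge q/(100r)$. On the event of Lemma 4, all but a fraction $r\eta$ of the mass of $B$ has one true label $w$. The statistics

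$$\hat\mu_j=\frac1{\theta_j\theta(B)^2}\sum_{k,l\in B}\mathcal Y_{jkl}$$

use fresh entries. Their conditional means are within $2r\eta\omega=\Delta/16$ of $\mathcal S_{z_jww}$. By Bernstein's inequality, node $j$ belongs to

$$J=\{j:|\hat\mu_j-\mathcal S_{z_jww}|>\Delta/8\}$$

with probability at most $2\exp(-c\gamma\theta_j\theta(B)^2)\le2\exp(-g\theta_jq^2)$.

Choose $(\hat w,\hat z)$ to minimize $\sum_j\theta_j^2\mathbf 1\{|\hat\mu_j-\mathcal S_{\hat z_j\hat w\hat w}|>\Delta/8\}$. The minimum is at most $\sum_J\theta_j^2$. A node outside both exceptional sets has $|\mathcal S_{z_jww}-\mathcal S_{\hat z_j\hat w\hat w}|\le\Delta/4$. By (M), $\ell\le2\sum_J\theta_j^2$.

Failure of Lemma 4 adds at most $pe^{-gq^3}\le\sum_j\theta_j^2e^{-g\theta_jq^2}$ to the risk, because $\bar\theta\le q$. □

---

**Algorithm 1** Seeded doubling for the parity core

**Input:** $\mathcal Y$, $\theta$, $\alpha$, $\Delta$, starting scale $x_0$, target scale $q$.

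1. Form $P_0,P_1,P_2$ and the sets $A_1,\dots,A_T$ of Lemma 2.
2. Compute $v^{(0)}$ from the entries in $P_0^3$. Use the diagonal sums for part (a), and Lemma 4 or 5 for part (b).
3. For $s=0,\dots,T-1$, set $v^{(s+1)}_j=\phi\big(10^{-4}\gamma h_j(v^{(s)})\big)$ for $j\in A_{s+1}$, and $v_j^{(s+1)}=0$ otherwise.

**Output:** $\hat z_j=\operatorname{sign}h_j(v^{(T)})$ for $j\in[p]$.

---

## 4 Possible Improvement for Hu (2021)

We first show why the entrywise gap alone cannot give (1). Let $4\mid p$ and $\mathcal S_{uvw}=uvw/40$ for $u,v,w\in\{1,2\}$. Give the $p/2$ nodes of cluster 1 weight $1$. In cluster 2, give $p/4$ nodes weight $1/2$ and $p/4$ nodes weight $\sqrt7/2$. This assignment is balanced with $\delta=0$.

The law of $\mathcal Y$ depends only on the products $\theta_jz_j$. It is therefore unchanged if $p/4$ nodes of cluster 1 exchange their labels and weights with the nodes of weight $1/2$. The two assignments differ on $p/2$ nodes under either permutation. Any estimator that sees only $\mathcal Y$ thus has $\ell\ge p/16$ with probability at least $1/2$ under one of them. The right side of (1) is $O(p^{-1/2})$.

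The two corollaries describe what remains once this ambiguity is removed.

*Proof of Corollary 1.* For the lower bound, put

$$t=\min\Big\{H,\frac{H^2}{\gamma p^2}\Big\},\qquad n=\Big\lfloor\frac14\min\Big\{p,\frac p{Ht}\Big\}\Big\rfloor.$$

Then $\mathcal R(\gamma)/8\le nt^2\le p/4$. Give $n$ nodes weight $t$, reserve $\lceil p/H^2\rceil$ hubs, and give all other nodes weight $1/p$. Choose the common hub weight so that $\sum_j\theta_j^2=p$. It is at most $H$.

Now $q_\infty\le\sum_j\theta_j\le3p/H$, so $\gamma tq_\infty^2\le9$. For each of the $n$ nodes $j$ and every $i\ne j$, the probability in (8) is at least an absolute constant $c'$.

For uniform $z$, the sum of $\theta_k^2-1$ over either cluster is centered and has variance at most $H^2p/4$. By Chebyshev's inequality, $z$ is unbalanced with probability at most $CH^2/(\delta^2p)+O_\beta(1/p)\le c'/2$. Restricting (9) to balanced $z$ gives

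$$\mathbb E[\ell\,\mathbf 1\{z\text{ balanced}\}]\ge\frac{c'(p-H^2)}{4p}\,nt^2\ge c\mathcal R(\gamma).$$

For the upper bound, let $q$ be any positive fixed point of $F$. The inequalities $se^{-s}\le\min(1,s)$ and $s^2e^{-s}\le1$ give

$$\sum_j\theta_j^2e^{-g\theta_jq^2}\le\min\Big\{p,\frac{F(q)}{gq^2},\frac p{g^2q^4}\Big\}=\min\Big\{p,\frac1{gq},\frac p{g^2q^4}\Big\}.$$

This is at most $\mathcal R(g)$ when $q\ge p/H$. If $gp^2\ge H$, then (15) gives $F(p/H)\ge p/H$, so $q_\infty\ge p/H$. If $gp^2<H$, then $\mathcal R(g)=p$ and there is nothing to prove. For Algorithm 1, Section 3.4 showed that $q_1\ge p/\bar\theta\ge p/H$. □

*Proof of Corollary 2.* Each hub has weight $(1+o(1))p^{0.4}$, and the hubs have total mass $(1+o(1))p^{0.6}$. Also $\alpha\bar\theta^3\to0$, so the standing assumptions hold.

For item 1, Theorem 1.2(a) applies with $q_1\ge p/\bar\theta$. Each hub has error exponent at least $cp^{0.2}$, and a union bound applies. The other nodes have total squared weight at most $p^{0.7}$.

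For item 2, let $D=o(p^{0.7})$. Choose $g$ so that $g/\gamma\to\infty$, $g/\gamma\le\log p$ and $(g/\gamma)^2D=o(p^{0.7})$. Then

$$F(x)\le1.1p^{0.6}+gp^{0.7}x^2<x\quad\text{for }3p^{0.6}\le x\le\frac1{2gp^{0.7}}.$$

The starting point $(D/g)^{1/3}$ lies below the right endpoint, so $q_D(g)\le3p^{0.6}$. By (15), $q_D(g)\ge p/\bar\theta$, so all hubs are heavy at this scale. For each non-hub $j$, Theorem 1.1 gives

$$\mathbb E(f-z_j)^2\ge\exp\{-C_0(9p^{-0.35}+\gamma/g)\}=1-o(1).$$

For item 3, take $g=c_2\gamma$ as in Theorem 1.2. The non-hubs alone give

$$F(x)\ge\tfrac12p^{0.85}\min(1,gp^{-0.15}x^2)>x\quad\text{for }\frac2{gp^{0.7}}<x<\tfrac12p^{0.85}.$$

For $D=\lceil Cp^{0.7}\rceil$ with $C$ large, the starting point lies in this interval. Hence $q_D(g)\ge p^{0.85}/2$, and every node has error exponent at least $cp^{0.15}$. Theorem 1.2(b) and a union bound finish the proof. □

## References

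Anandkumar, A., Deng, Y., Ge, R., and Mobahi, H. (2017). Homotopy analysis for tensor PCA. *Conference on Learning Theory*.

Basu, A., Hsieh, J.-T., Lin, A. D., and Manohar, P. (2025). Solving random planted CSPs below the $n^{k/2}$ threshold. arXiv:2507.10833.

Chien, I, Lin, C.-Y., and Wang, I-H. (2019). On the minimax misclassification ratio of hypergraph community detection. *IEEE Transactions on Information Theory*. arXiv:1802.00926.

Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2018). Community detection in degree-corrected block models. *The Annals of Statistics*, 46(5):2153–2185.

Guruswami, V., Kothari, P. K., and Manohar, P. (2022). Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *Symposium on Theory of Computing*. Theorem numbering follows arXiv:2109.04415.

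Han, R., Luo, Y., Wang, M., and Zhang, A. R. (2020). Exact clustering in tensor block model: Statistical optimality and computational limit. arXiv:2012.09996.

Hu, J. (2021). Initialization convergence. Note dated August 2, 2021.

Hu, J. and Wang, M. (2023). Multiway spherical clustering via degree-corrected tensor block models. *IEEE Transactions on Information Theory*.

Ke, Z. T., Shi, F., and Xia, D. (2019). Community detection for hypergraph networks via regularized tensor power iteration. arXiv:1909.06503.

Lesieur, T., Miolane, L., Lelarge, M., Krzakala, F., and Zdeborová, L. (2017). Statistical and computational phase transitions in spiked tensor estimation. *IEEE International Symposium on Information Theory*.

Mao, S. (2026). Near optimal algorithms for noisy $k$-XOR under low-degree heuristic. arXiv:2604.10457.

Montanari, A. and Wein, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

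Schmidhuber, A. and Hastings, M. B. (2026). The Kikuchi hierarchy is sharp for $k$XOR. arXiv:2607.29672.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics*, 50(3):1833–1858.

Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. *Symposium on Theory of Computing*.

Tsirkas, K., Wang, L., and Zadik, I. (2026). The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070.
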